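\documentclass{article}

\usepackage{amsmath,amssymb}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\textbf{Proof:}}{\hfill$\blacksquare$\medskip}
\newcommand{\cl}{{\tt cl}}
\newcommand{\ext}{{\tt ext}}
\newcommand{\cR}{\mathcal R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cF}{\mathcal F}
\newcommand{\cB}{\mathcal B}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cS}{\mathcal S}

\title{\LARGE \bf The Worst-Case Conservatism of Observer Error Bounding in Robust Reference Governors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A reference governor can handle a slowly varying disturbance by canceling its estimate and enclosing the observer error in a time-dependent sequence of sets. In this paper, we determine what simple sequences lose against the exact error sets. The setting is a linear system with a matched disturbance, given gains, and symmetric convex uncertainty and constraint sets. The loss is the factor by which the tolerable uncertainty shrinks. Let $d$ be the observer order and $T$ the time constant of the nominal loop in samples. Requiring nested sets costs at most a factor $d$, and this constant is optimal. Up to factors polynomial in $d$, the best ellipsoids of a fixed shape lose $\sqrt T$ in the worst case. The best sequences with $N$ distinct sets lose $T^{1/N}$ if $N\le d$, and the $\lfloor (N-1)/d\rfloor$-fold iterated logarithm of $T$ otherwise. Thus, for fixed $d$, $\Theta(\log^*T)$ error sets are necessary and sufficient to guarantee any fixed loss greater than one. In contrast, $N$ safe sets that are invariant from one step to the next lose $1+T/N$. All lower bounds are attained by single-input single-output plants.
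\end{abstract}

\section{Introduction}

A Reference Governor (RG) \cite{survey} is placed in front of a stabilized loop and passes on only those commands that could be held forever without violating the constraints. Disturbances force the constraints to be tightened, and when they are large enough no command remains \cite{KG}.

Castroviejo-Fernandez et al.\ \cite{source} reduce this conservatism for slowly varying disturbances. They estimate the state and the disturbance, cancel the latter, and enclose the estimation error at time $n$ in a set $\Omega_n$ computed offline. They propose nested ellipsoids of a fixed shape, and polyhedra with fixed facet normals, which need not be nested. Their examples use $100$ random normals, up to $201$ error sets and as many safe sets, and a simulation favors the polyhedra. This leaves open how much better sets could gain, and how much of the time dependence could be dropped.

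The same design choices occur in Model Predictive Control. A constant error set is used in \cite{Mayne06}, a time-varying one in \cite{Mayne09}, and scalar error bounds in \cite{Kohler}. Tubes of a fixed shape are studied in \cite{homothetic}, and polyhedra with fixed normals are standard in reachability analysis \cite{LG}. The authors of \cite{KF,LP} address a different source of conservatism by propagating the estimation and control errors jointly. In \cite{OK}, the number of inequalities in a single safe set is bounded. To our knowledge, worst-case losses of restricted error bounding sequences have not been determined before.

In this paper, we compare such sequences with the exact reachable sets of the error, which are the best possible choice in the scheme of \cite{source}. The gains are given, and the uncertainty and constraint sets are convex and symmetric. The \emph{loss} is the factor by which the largest uncertainty that leaves the RG feasible is reduced. Let $d$ be the observer order, and let the nominal loop has its poles in the disk of radius $1-1/T$. The table gives the loss of the best sequence of each kind on the worst system. The symbol $\asymp$ denotes equality up to factors polynomial in $d$, and $\ell_q$ is the $q$-fold iterate of $x\mapsto1+\ln x$.

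\begin{center}\small
\begin{tabular}{lll}
\hline
Restriction & Worst-case loss & Propositions\\
\hline
nested error sets & $\le d$, and $\to d$ as $T\to\infty$ & \ref{p:nested}, \ref{p:nestedlow}\\
multiples of one set & $\asymp\sqrt T$ & \ref{p:ell}, \ref{p:first}\\
$(d/\epsilon)^{O(d)}$ fixed normals & $\le1+\epsilon$ & \ref{p:poly}\\
$N\le d$ distinct error sets & $\asymp T^{1/N}$ & \ref{p:few}, \ref{p:fewlow}\\
$N>d$ distinct error sets & $\asymp\ell_q(T)$, $q=\lfloor (N-1)/d\rfloor$ & \ref{p:few}, \ref{p:fewlow}\\
$N$ stepwise invariant safe sets & $\asymp1+T/N$ & \ref{p:safe}, \ref{p:safelow}\\
\hline
\end{tabular}
\end{center}

Thus the ellipsoidal bounding of \cite{source} can be improved by an unbounded factor, however its shape and radii are chosen. The cause is the fixed shape, since nestedness alone costs at most $d$. The polyhedral bounding is nearly optimal with suitable normals, although $n_L$ random normals can lose a factor of order $T/n_L$ (Proposition~\ref{p:first}). The error sets can be reduced to very few, whereas the safe sets cannot if their invariance property is to be kept.

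The next section recalls the prediction model and defines the loss. The two sections after it construct error bounding sets and safe sets. The main step there reduces an arbitrary stable observer to $d$ scalar decaying exponentials. Examples that give the lower bounds and a conclusion complete the paper.

\textbf{Notations:}
A \emph{symmetric set} is a nonempty compact convex set $Z=-Z$. Its support function is $h(Z,g)=\max_{z\in Z}g^\top z$ and its polar is $Z^\circ$. We write $\oplus$ and $\ominus$ for the Minkowski sum and the Pontryagin difference, $\cB$ for the Euclidean unit ball, and $\mathbf e_i$ for the coordinate vectors. For a power series $f$, $\|f\|_1$ is the sum of the moduli of its coefficients. The relation $a\lesssim b$ means $a\le d^{c_0}b$ for an absolute constant $c_0$, which may change between occurrences; $d\ge2$ throughout. For $x\ge1$ we set $\ell_0(x)=x$ and $\ell_{q+1}(x)=1+\ln\ell_q(x)$, so that $1\le\ell_{q+1}(x)\le\ell_q(x)$. Finally, $\log^*x$ is the least $q\ge1$ with $\ell_q(x)\le2$.

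\section{System, Observer and Prediction Model}

Following \cite{source}, consider
\[
x_{n+1}=Ax_n+B(u_n+w_n),\qquad y_n=Cx_n,\qquad x_n\in X,\quad u_n\in U,
\]
where $x_n\in\mathbb R^{n_x}$, $w_n\in W\subset\mathbb R^{n_w}$ and $\tilde w_n=w_{n+1}-w_n\in\tilde W$. A Luenberger observer with gains $L_x,L_w$ provides $\hat x_n$ and $\hat w_n$. The control is $u_n=K\hat x_n+\Gamma v_n-\hat w_n$, where $v_n$ is the command. The error $e_n=(x_n-\hat x_n,\,w_n-\hat w_n)$ has dimension $d=n_x+n_w$, starts in a set $E_0$, and obeys
\[
e_{n+1}=\bar Ae_n+\bar B\tilde w_n,\qquad
\bar A=\begin{bmatrix}A-L_xC&B\\-L_wC&I\end{bmatrix},\quad
\bar B=\begin{bmatrix}0\\I\end{bmatrix}.
\]
The RG predicts with the model
\begin{equation}\label{eq:model}
\hat x_{n+1}=A_\cl\hat x_n+B_\cl v_n+B_we_n,\qquad
y_{\cl,n}=C_\cl\hat x_n+D_\cl v_n+e_n\in Y_\cl,
\end{equation}
where $A_\cl=A+BK$, $B_\cl=B\Gamma$, $B_w=L_xC_\ext$, $C_\ext=[\,C\;\;0\,]$ and
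\[
C_\cl=\begin{bmatrix}I\\K\end{bmatrix},\qquad D_\cl=\begin{bmatrix}0\\\Gamma\end{bmatrix},\qquad Y_\cl=X\times(U\ominus(-W)).
\]
We assume that $E_0$, $\tilde W$ and $Y_\cl$ are symmetric sets, the last two with nonempty interior, and that $\bar A$ is Schur. We also assume that the spectral radius of $A_\cl$ is at most $\theta=1-1/T$ for an integer $T\ge2$. Such data are called a \emph{$(d,T)$-system}.

The exact error sets are
\[
\cR_n=\bar A^nE_0\oplus\cF_n,\qquad \cF_n=\bigoplus_{i=0}^{n-1}\bar A^i\bar B\tilde W,\qquad\cF_0=\{0\}.
\]
A \emph{bounding sequence} $\Omega$ consists of symmetric sets $\Omega_n\supseteq\cR_n$, $n\ge0$. Its safe set $O_{\infty,n}$ contains the pairs $(v,\hat x_n)$ from which (\ref{eq:model}) satisfies the constraint forever, with $v$ held constant and for all $e_j\in\Omega_j$, $j\ge n$.

Let $G_0=I$ and $G_s=C_\cl A_\cl^{s-1}B_w$ for $s\ge1$. After $k$ steps, the errors contribute the set $\mathcal E^y(n,k)=\bigoplus_{s=0}^kG_s\Omega_{n+k-s}$ to the output. For any sequence $\Omega$ of symmetric sets, define the peak tightening
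\begin{align*}
m(\Omega)&=\inf\{\mu\ge0:\ \mathcal E^y(0,k)\subseteq\mu Y_\cl\ \text{for all }k\}\\
&=\sup_{c\in Y_\cl^\circ}\ \sup_{k\ge0}\ \sum_{s=0}^kh(\Omega_{k-s},G_s^\top c).
\end{align*}
The functional $m$ is monotone, positively homogeneous, and subadditive under termwise Minkowski sums. Deleting the first terms of a sequence does not increase $m$, since $\mathcal E^y(n,k)\subseteq\mathcal E^y(0,n+k)$. We identify a set $Z$ with the constant sequence, and write $\phi Z$ for the sequence $\phi(n)Z$.

If $E_0$ and $\tilde W$ are scaled by $\gamma>0$, then $\gamma\Omega$ bounds the errors. The next statement identifies the largest scale that can be handled.

\begin{proposition}\label{p:feas}
The set $O_{\infty,0}$ built from $\gamma\Omega$ is nonempty if and only if $\gamma\,m(\Omega)\le1$.
\end{proposition}
\begin{proof}
This set is convex and invariant under a change of sign. It is therefore nonempty exactly when it contains the origin, that is, when $\gamma\mathcal E^y(0,k)\subseteq Y_\cl$ for all $k$.
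\end{proof}

If $\gamma m(\Omega)<1$, all tightened constraint sets contain $(1-\gamma m(\Omega))Y_\cl$, which leaves room for the additional steady-state tightening used in \cite{source}. Put $m^*=m(\cR)$, and note that $0<m^*<\infty$. The \emph{loss} of a bounding sequence is $m(\Omega)/m^*\ge1$.

\section{Observer Error Bounding}

The results of this section and the next hold for every $(d,T)$-system.

\subsection{Nested bounding}

The smallest bounding sequence with $\Omega_{n+1}\subseteq\Omega_n$ is
\[
\cH_n=\overline{\rm conv}\bigcup_{j\ge n}\cR_j .
\]
We estimate its loss by the maximal determinant argument of Auerbach's lemma.

\begin{proposition}\label{p:nested}
$m(\cH)\le d\,m^*$.
\end{proposition}
\begin{proof}
Let $d'\le d$ be the dimension of the span of the bounded set $\bigcup_j\cR_j$, and let $\epsilon>0$. Choose points $\xi_i\in\cR_{j_i}$, $i=1,\dots,d'$, whose determinant in this span is, in modulus, within a factor $1+\epsilon$ of the supremum over all such choices. By Cramer's rule, every point of every $\cR_j$ equals $\sum_ia_i\xi_i$ with $|a_i|\le1+\epsilon$. Hence, for all $n,j\ge0$,
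\[
\cR_{n+j}=\bar A^n\cR_j\oplus\cF_n
\subseteq\Big((1+\epsilon)\bigoplus_{i}\bar A^n\cR_{j_i}\Big)\oplus\cF_n
\subseteq(1+\epsilon)\bigoplus_{i}\cR_{n+j_i}.
\]
The last set is closed, convex and independent of $j$, so it contains $\cH_n$. Each of the $d'$ shifted sequences has peak tightening at most $m^*$. Let $\epsilon\to0$.
\end{proof}

\subsection{Reduction to scalar exponentials}

We first estimate the cost of keeping one set $\cH_b$ and only rescaling it.

\begin{proposition}\label{p:cost}
For every integer $b\ge0$ and nonincreasing $\phi:[0,\infty)\to[0,\infty)$,
\[
m(\phi\cH_b)\le3d^3m^*\Big(\phi(0)+\frac1{b+1}\int_0^T\phi(t)\,dt\Big).
\]
\end{proposition}
\begin{proof}
Fix $c\in Y_\cl^\circ$ and put $\eta_s=h(\cH_b,G_s^\top c)$. Since $\cH_b\subseteq\cH_{k-s}$ when $0\le k-s\le b$, Proposition~\ref{p:nested} shows that
\begin{equation}\label{eq:window}
\text{any $b+1$ consecutive terms $\eta_s$ have sum at most $d\,m^*$.}
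\end{equation}
Let $a=dT$. The eigenvalues of $A_\cl^a$ have modulus at most $\exp(-d)$. The Cayley--Hamilton theorem for $A_\cl^a$ gives $G_s=\sum_{i=1}^{n_x}\beta_iG_{s-ia}$ for $s>an_x$, where
\[
\sum_i|\beta_i|\le(1+\exp(-d))^d-1<\tfrac12 .
\]
Thus the terms with $s>an_x$ make up at most half of the finite sum $\sum_s\eta_s$. There are at most $d^2T$ other terms, so (\ref{eq:window}) yields
\[
\sum_{s\ge0}\eta_s\le2d\,m^*\Big(1+\frac{d^2T}{b+1}\Big).
\]
Now split $\sum_{n\le k}\phi(n)\eta_{k-n}$ at $n=T$. The part with $n\ge T$ is at most $\phi(T)\sum_s\eta_s$, and $T\phi(T)\le\int_0^T\phi$. Grouping the part with $n<T$ into blocks of length $b+1$ bounds it by
\[
d\,m^*\sum_{l\ge0,\ l(b+1)<T}\phi(l(b+1))\le d\,m^*\Big(\phi(0)+\frac1{b+1}\int_0^T\phi\Big).
\]
Adding the two parts proves the claim.
\end{proof}

The next proposition shows that $d$ such sets, each decaying exponentially, capture the whole transient. Its constants do not depend on the poles of the observer or on the conditioning of its eigenvectors. The proof uses an annihilating function, as in Tur\'an's power sum method \cite{Turan}. The dilated Blaschke product in it comes from Nikolski's proof \cite{Nikolski} of Sch\"affer's bound on matrix inverses \cite{Schaffer}.

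\begin{proposition}\label{p:dec}
There are numbers $\tau_1,\dots,\tau_d\ge1$ and symmetric sets $Z_0,\dots,Z_d$, where $Z_0$ has nonempty interior and $m(Z_0)\le(d+1)m^*$, such that
\begin{equation}\label{eq:dec}
\cR_n\subseteq Z_0\oplus\bigoplus_{i=1}^d\exp(-n/\tau_i)Z_i\qquad\text{for all }n\ge0.
\end{equation}
Moreover, for $i\ge1$ and every nonincreasing $\phi\ge0$,
\begin{equation}\label{eq:psi}
m(\phi Z_i)\lesssim\Psi_i(\phi)\,m^*,\qquad\Psi_i(\phi)=\phi(0)+\frac1{\tau_i}\int_0^T\phi(t)\,dt .
\end{equation}
\end{proposition}
\begin{proof}
Order the eigenvalues of $\bar A$, with multiplicity, so that $|\lambda_1|\le\dots\le|\lambda_d|$. Let $b_i$ be the largest integer $b\ge0$ with $|\lambda_i|^b\ge\exp(-1/d)$, where $0^0=1$. Set
\[
\tau_i=4d^3(b_i+1),\qquad Z_i=18\sqrt d\,\cH_{b_i}.
\]
Then (\ref{eq:psi}) follows from Proposition~\ref{p:cost}. The sets $\cF_n$ increase, and the closure $\cF$ of their union lies in every $\cH_n$. Hence $m(\cF)\le d\,m^*$, and we take $Z_0=\cF\oplus\epsilon\cB$ with a small $\epsilon>0$.

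It remains to prove (\ref{eq:dec}). Fix $n$, $g\in\mathbb R^d$ and $\xi\in E_0$. Put $\nu_j=g^\top\bar A^j\xi$ and $h_i=h(\cH_{b_i},g)$, so that $|\nu_j|\le h_i$ whenever $j\ge b_i$. Let $r$ be the number of indices with $\tau_i\le n$. We will show that
\begin{equation}\label{eq:two}
|\nu_n|\le6\sqrt d\,\big(h_{r+1}+2\exp(-n/\tau_r)\,h_r\big),
\end{equation}
where the first term is absent if $r=d$ and the second if $r=0$. For $r<d$ we have $1\le3\exp(-n/\tau_{r+1})$, so (\ref{eq:two}) implies (\ref{eq:dec}) by comparison of support functions. If $r<d$ and $b_{r+1}=0$, then (\ref{eq:two}) is immediate. We exclude this case.

\emph{Fast modes.} If $r\ge1$, let $a=\lfloor n/(2d)\rfloor\ge n/(4d)$ and $t=n/\tau_r\ge1$. Define $p$ by
\[
z^n+p(z)=z^{n-ra}\prod_{i\le r}(z^a-\lambda_i^a).
\]
All monomials of $p$ have degree at least $n/2\ge b_r$. For $i\le r$,
\[
|\lambda_i|^a\le\exp\Big(-\frac a{d(b_r+1)}\Big)\le\exp(-dt)\le\frac{\exp(-t)}d .
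\]
Therefore $\|p\|_1\le(1+\exp(-t)/d)^d-1\le2\exp(-t)$. If $r=0$, let $p=0$.

\emph{Slow modes.} If $r<d$, let $b=b_{r+1}\ge1$, $\mu_i=\lambda_i^b$, $\varrho=\sqrt{d/(d+1)}$ and
\[
f(z)=\prod_{i>r}\frac{1-z/\mu_i}{1-\varrho^2\bar\mu_iz}.
\]
Then $f(0)=1$ and $f$ is analytic on $|z|\le1/\varrho$. On the boundary circle, the $i$th factor has modulus $1/(\varrho|\mu_i|)\le\exp(1/d)/\varrho$. By the Cauchy--Schwarz inequality and Parseval's identity,
\[
\|f\|_1\le(1-\varrho^2)^{-1/2}\varrho^{-d}\exp(1)\le\exp(3/2)\sqrt{d+1}\le6\sqrt d .
\]
If $r=d$, let $f=1$ and $b=1$.

The function
\[
F(z)=(z^n+p(z))f(z^b)=z^n+z^n\big(f(z^b)-1\big)+p(z)f(z^b)
\]
is the characteristic polynomial of $\bar A$ times a function analytic on the closed unit disk. Hence $F(\bar A)=0$, and its Taylor coefficients satisfy $\sum_jF_j\nu_j=0$. The second summand of $F$ vanishes if $r=d$. Otherwise it has norm at most $6\sqrt d$ and involves only degrees at least $b_{r+1}$. The third summand vanishes if $r=0$. Otherwise it has norm at most $12\sqrt d\exp(-t)$ and involves only degrees at least $b_r$. This gives (\ref{eq:two}).
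\end{proof}

\subsection{Ellipsoidal bounding}

We use John's theorem \cite{John}: for every symmetric set $Z\subset\mathbb R^d$ there is a centered ellipsoid $\mathcal J$ in the span of $Z$ with $Z\subseteq\mathcal J\subseteq\sqrt d\,Z$. The sets below have the form used in \cite{source}, with a different matrix and different parameters.

\begin{proposition}\label{p:ell}
There is a positive definite $P$ such that
\[
\Omega_n=\{e:\ e^\top Pe\le\exp(-2n/\sqrt T)+1/T\}
\]
is a bounding sequence with loss $\lesssim\sqrt T$.
\end{proposition}
\begin{proof}
Let $\alpha(t)=(\exp(-2t/\sqrt T)+1/T)^{1/2}$. Then $\alpha\le2$ and $\int_0^T\alpha\le2\sqrt T$. Put $\sigma_i=1$ if $\tau_i\le\sqrt T$ and $\sigma_i=\sqrt T$ otherwise. In both cases,
\[
\sigma_i\alpha(t)\ge\exp(-t/\tau_i),\qquad\Psi_i(\sigma_i\alpha)\le\sigma_i(2+2\sqrt T/\tau_i)\le4\sqrt T .
\]
Let $Z=\sqrt TZ_0\oplus\bigoplus_{i\ge1}\sigma_iZ_i$. By Proposition~\ref{p:dec}, $\alpha Z$ is a bounding sequence with loss $\lesssim\sqrt T$. Replacing $Z$ by John's ellipsoid costs at most a factor $\sqrt d$.
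\end{proof}

\subsection{Polyhedral bounding}

Given normals $L_1,\dots,L_{n_L}$, the polyhedral sequence of \cite{source} is
\begin{equation}\label{eq:poly}
\Omega_n=\{e:\ |L_j^\top e|\le h(\cR_n,L_j),\ j=1,\dots,n_L\}.
\end{equation}
The sets $\cR_n$ may rotate and become arbitrarily thin. Nevertheless, the number of normals needed is bounded independently of the dynamics.

\begin{proposition}\label{p:poly}
For every $0<\epsilon\le1$ there are $n_L\le(d/\epsilon)^{O(d)}$ normals, depending on the system, for which (\ref{eq:poly}) has loss at most $1+\epsilon$.
\end{proposition}
\begin{proof}
For an integer $J\ge1$, let $I(n)=\{i\ge1:\ n\ge J\tau_i\}$ and
\[
\cP_n=Z_0\oplus\bigoplus_{i\ge1,\ i\notin I(n)}Z_i,\qquad\cQ_n=\bigoplus_{i\in I(n)}(\tau_i/n)^2Z_i .
\]
Since $\exp(-t)\le t^{-2}$, (\ref{eq:dec}) gives $\cR_n\subseteq\cP_n\oplus\cQ_n$. Apply (\ref{eq:psi}) to the indicator of $[0,J\tau_i)$, for which $\Psi_i\le2J$, and to $\min\{J^{-2},\tau_i^2/t^2\}$, for which $\Psi_i\le3/J$. This gives $m(\cP)\lesssim Jm^*$ and $m(\cQ)\lesssim m^*/J$.

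Time splits into at most $d+1$ intervals on which $I(n)$ is constant. On each, $\cP_n$ is constant and the $\cQ_n$ are multiples of one set. By John's theorem and a rotation, there are coordinates in which, throughout the interval,
\[
d^{-1/2}\cB\subseteq\cP_n\subseteq\cB,\qquad d^{-1/2}D_n\cB\subseteq\cQ_n\subseteq D_n\cB,
\]
with $D_n$ diagonal and nonnegative. Take as normals all nonzero integer vectors in these coordinates with entries of modulus at most $J^2$. Over all intervals, this gives $n_L\le(d+1)(2J^2+1)^d$.

Fix $n$, use the coordinates of its interval, and let $\|g\|_\infty=J^2$. Round the entries of $g$ toward zero to obtain a normal $g'$, so that $|g_a-g'_a|\le\min\{1,|g_a|\}$. The support functions of $\Omega_n$ and $\cR_n$ agree at $g'$ and at each $\mathbf e_a$. Two applications of the triangle inequality give
\begin{align*}
h(\Omega_n,g)-h(\cR_n,g)&\le2\sum_a|g_a-g'_a|\,h(\cR_n,\mathbf e_a)\le2d+2\sum_a|g_a|(D_n)_{aa}\\
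&\le2d^{3/2}J^{-2}h(\cP_n,g)+2d\,h(\cQ_n,g).
\end{align*}
By homogeneity, the resulting inequality holds for all $g$. Thus $m(\Omega)-m^*\lesssim m^*/J$, and some $J\lesssim1/\epsilon$ suffices.
\end{proof}

\subsection{Bounding with few distinct sets}

We now replace the exponentials in (\ref{eq:dec}) by step functions.

\begin{proposition}\label{p:few}
Let $N\ge1$ and $q=\lfloor(N-1)/d\rfloor$. There is a nested bounding sequence with at most $N$ distinct members whose loss is $\lesssim T^{1/N}$ if $N\le d$, and $\lesssim\ell_q(T)$ if $N>d$.
\end{proposition}
\begin{proof}
We take $\Omega_n=Z_0\oplus\bigoplus_{i\ge1}\phi_i(n)Z_i$, where $\phi_i(t)\ge\exp(-t/\tau_i)$ are nonincreasing step functions with at most $N-1$ jump points in total. In each definition below, the last step is extended to infinity. By Proposition~\ref{p:dec}, it suffices to bound $\Psi_i(\phi_i)$.

If $N\le d$, put $R=T^{1/N}$. Let $\phi_i=1$ on $[0,R)$ and $\phi_i=\exp(-R^l/\tau_i)$ on $[R^l,R^{l+1})$ for $1\le l<N$. The jump points are common to all $i$, and
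\[
\Psi_i(\phi_i)\le1+R+R\sum_{l=1}^{N-1}\frac{R^l}{\tau_i}\exp(-R^l/\tau_i)\le1+dR .
\]

If $N>d$, put $a_j=\ell_j(T)$. Let $\phi_i=1$ on $[0,2\tau_ia_q)$ and $\phi_i=\exp(-2a_j)$ on $[2\tau_ia_j,2\tau_ia_{j-1})$ for $j=q,\dots,1$. There are at most $dq\le N-1$ jump points. Since $T\le2\tau_ia_0$ and $2\exp(-2a_j)\le a_{j-1}^{-2}$,
\[
\Psi_i(\phi_i)\le1+2a_q+\sum_{j=1}^q\frac{a_{j-1}-a_j}{a_{j-1}^2}\le1+2a_q+\int_1^\infty\frac{dt}{t^2}\le4\ell_q(T).
\]
\end{proof}

\section{Safe Sets}

Few distinct error sets do not imply few distinct safe sets, because $O_{\infty,n}$ depends on the time left until each switch. Recursive feasibility and constraint satisfaction in \cite{source} rest on two properties of the safe sets, which we take as a definition.

A sequence of nonempty sets $\cS_n$, not necessarily convex, is \emph{stepwise invariant at scale $\gamma>0$} if, for all $n\ge0$, $(v,\hat x)\in\cS_n$ and $e\in\gamma\cR_n$,
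\begin{equation}\label{eq:inv}
C_\cl\hat x+D_\cl v+e\in Y_\cl,\qquad(v,\ A_\cl\hat x+B_\cl v+B_we)\in\cS_{n+1}.
\end{equation}
Then $\cS_0$ lies in the set $O_{\infty,0}$ built from $\gamma\cR$, so $\gamma\le1/m^*$ by Proposition~\ref{p:feas}. The loss of such a sequence is $1/(\gamma m^*)\ge1$.

The following proposition bounds the cost of freezing the tail of a bounding sequence, as is done in \cite{source}.

\begin{proposition}\label{p:safe}
For every $N\ge1$ there is a stepwise invariant sequence with at most $N$ distinct members and loss at most $4d^3(1+T/N)$.
\end{proposition}
\begin{proof}
Let $\Omega_n=\cH_{\min\{n,N-1\}}\subseteq\cH_n\oplus\cH_{N-1}$. Propositions~\ref{p:nested} and~\ref{p:cost}, the latter with $\phi=1$, give $m(\Omega)\le4d^3(1+T/N)m^*$. Take $\gamma=1/m(\Omega)$ and let $\cS_n$ be the sets $O_{\infty,n}$ built from $\gamma\Omega$. They contain the origin, satisfy (\ref{eq:inv}) by their definition, and coincide for $n\ge N-1$.
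\end{proof}

\section{Examples}

The examples below give the lower bounds. We repeatedly use $\theta^{T-1}\ge\exp(-1)>1/3$.

\subsection{A first-order plant}

Let $A=\theta$, $B=C=1$, $K=0$, $L_x=1$ and $L_w=\Gamma=1/T$. Take $E_0=[-1,1]\times\{0\}$, and choose $X$ and $U$ so that $Y_\cl=[-1,1]\times[-1/T,1/T]$. Then
\[
\bar A=\begin{bmatrix}-1/T&1\\-1/T&1\end{bmatrix},\qquad
\bar A^j\mathbf e_1=-\frac{\theta^{j-1}}T\begin{bmatrix}1\\1\end{bmatrix}\quad(j\ge1),
\]
and the eigenvalues of $\bar A$ are $0$ and $\theta$. With $\omega_j=h(\Omega_j,\mathbf e_1)$ and $\omega'_j=h(\Omega_j,\mathbf e_2)$,
\begin{equation}\label{eq:first}
m(\Omega)=\sup_k\ \max\Big\{\omega_k+\sum_{j<k}\theta^{k-1-j}\omega_j,\ \ T\omega'_k\Big\}.
\end{equation}
For the sets $\bar A^jE_0$ this is at most $2$. We take $\tilde W$ so small that $m^*\le9/4$.

\begin{proposition}\label{p:first}
For this $(2,T)$-system, every bounding sequence of the form $\Omega_n=\alpha_nZ$ has loss at least $\sqrt T/4$. If $n_L\ge2$ normals are drawn independently and uniformly from the unit circle, then (\ref{eq:poly}) has loss at least $T/(5n_L)$ with probability at least $1/2$.
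\end{proposition}
\begin{proof}
For a fixed shape, $\omega'_j=a\omega_j$ with a constant $a>0$. Since $\omega_0\ge1$, (\ref{eq:first}) gives $m(\Omega)\ge aT$. Also $\omega_j\ge\theta^{j-1}/(aT)$ for $j\ge1$, so taking $k=T$ gives
\[
m(\Omega)\ge\sum_{j=1}^T\theta^{T-j}\omega_j\ge\frac{\theta^{T-1}}a\ge\frac1{3a}.
\]
Hence $m(\Omega)\ge\sqrt{T/3}$, which proves the first claim.

For the second claim, let $\zeta=\min_j|L_j^\top\mathbf e_1|$. Then $\zeta\mathbf e_2\in\Omega_0$, so $m(\Omega)\ge T\zeta$. For $0\le t\le1$, the event $|L_j^\top\mathbf e_1|<t$ has probability $\frac2\pi\arcsin t\le t$. By the union bound, $\zeta\ge1/(2n_L)$ with probability at least $1/2$.
\end{proof}

The first claim covers both the ellipsoids and the scaled base polyhedra of \cite{source}. It extends to every $d\ge2$, with the same proof, by appending decoupled states whose dynamics and initial errors are zero. By (\ref{eq:first}), the two coordinate normals lose nothing in this example.

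\subsection{Plants with a prescribed output error}

The remaining lower bounds use one family of systems, in which a prescribed output error drives a slow first-order mode.

\begin{proposition}\label{p:real}
Let $\chi$ be a real monic polynomial of degree $d\ge2$ with all roots in the open unit disk, and suppose that $\chi(0)\le0$ if $d$ is odd. Let $\{\nu_j\}_{j\ge0}$ be a real solution of the recurrence with characteristic polynomial $\chi$. For every $T\ge2$ and $\epsilon>0$ there is a single-input single-output $(d,T)$-system, with $|Cx|\le1$ among its constraints, such that $C_\ext G_s=\theta^sC_\ext$ for all $s$, $h(\cR_j,C_\ext^\top)\ge|\nu_j|$ for all $j$, and
\begin{equation}\label{eq:mstar}
m^*\le\epsilon+\sup_k\sum_{j\le k}\theta^{k-j}|\nu_j| .
\end{equation}
\end{proposition}
\begin{proof}
The polynomial $\chi(z)-(z-1)z^{d-1}$ has degree at most $d-1$. If its degree equals $d-1$, it has a real root: either this degree is odd, or its values at $0$ and $1$ are $\chi(0)\le0<\chi(1)$. We can therefore write
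\[
\chi(z)-(z-1)z^{d-1}=\big(k_0(z-1)+L_w\big)\,b(z),\qquad b(z)=\sum_{i=1}^{d-1}B_iz^{d-1-i},
\]
with real coefficients. Note that $L_wb(1)=\chi(1)\ne0$.

Let $n_x=d-1$, and let $\Sigma$ be the shift with $\Sigma\mathbf e_1=0$ and $\Sigma\mathbf e_{i+1}=\mathbf e_i$. Take $B=(B_1,\dots,B_{d-1})^\top$ and
\[
C=\mathbf e_1^\top,\qquad L_x=\theta\mathbf e_1,\qquad K=k_0C,\qquad A=\Sigma+\theta\mathbf e_1C-k_0BC .
\]
The matrix $A_\cl=\Sigma+\theta\mathbf e_1C$ is triangular with spectral radius $\theta$, and $A_\cl\mathbf e_1=\theta\mathbf e_1$. This gives $C_\ext G_s=\theta^sC_\ext$. The choice $\Gamma=(1-\theta)/b(1)$ gives unit steady-state gain. Since $C(zI-\Sigma)^{-1}B=b(z)/z^{d-1}$, a Schur complement shows that
\[
\det(zI-\bar A)=(z-1)\det\Big(zI-\Sigma+\Big(k_0+\frac{L_w}{z-1}\Big)BC\Big)=\chi(z).
\]

Next, $(C_\ext,\bar A)$ is observable. An eigenvector $(x,w)$ with $Cx=0$ would satisfy $\Sigma x+Bw=\lambda x$ and $w=\lambda w$. If $w=0$, then $x=0$ because $(C,\Sigma)$ is observable. If $w\ne0$, then $\lambda=1$ and $Cx=b(1)w\ne0$. Both cases are contradictory. Hence there is $\xi$ with $C_\ext\bar A^j\xi=\nu_j$ for $j<d$, and thus for all $j$.

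Let $E_0$ be the segment from $-\xi$ to $\xi$, and let $W$ be any symmetric interval with nonempty interior. Take $X=\{x:\ |Cx|\le1,\ \|x\|_\infty\le M\}$ and $U=W\oplus[-M,M]$. If $\tilde W$ is small enough, the constraint $|Cx|\le1$ contributes at most the right side of (\ref{eq:mstar}) to $m^*$. If $M$ is large enough, each other constraint contributes at most $\epsilon$. Since $m^*$ is the largest of these contributions, (\ref{eq:mstar}) follows.
\end{proof}

For these systems, every bounding sequence satisfies
\begin{equation}\label{eq:low}
m(\Omega)\ge\sup_k\sum_{j\le k}\theta^{k-j}\omega_j,\qquad\omega_j=h(\Omega_j,C_\ext^\top)\ge|\nu_j| .
\end{equation}
A train of pulses shows that the constant in Proposition~\ref{p:nested} cannot be lowered.

\begin{proposition}\label{p:nestedlow}
The supremum of $m(\cH)/m^*$ over all $(d,T)$-systems is at least $1+\theta+\dots+\theta^{d-1}$, which tends to $d$ as $T\to\infty$.
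\end{proposition}
\begin{proof}
Take $\chi(z)=z^d-\sigma^d$ with $0<\sigma<1$. Let $\nu_j=\sigma^j$ if $d$ divides $j$, and $\nu_j=0$ otherwise. Then $m^*\le\epsilon+1/(1-\theta^d)$. Nestedness forces $\omega_j\ge\sigma^{j+d}$, so $m(\cH)\ge\sigma^{k+d}\sum_{s\le k}\theta^s$ for every $k$. Let $\epsilon\to0$ and $\sigma\to1$, and then $k\to\infty$.
\end{proof}

\subsection{The number of error sets}

We now give the observer widely separated time scales. Each of them needs its own share of the available sets.

\begin{proposition}\label{p:fewlow}
Let $d,T\ge2$, $N\ge1$ and $q=\lfloor(N-1)/d\rfloor$. There is a $(d,T)$-system on which every bounding sequence with at most $N$ distinct members, nested or not, has loss at least
\[
\frac{T^{1/N}}{54\,d}\quad\text{if }N\le d,\qquad\qquad\frac{\ell_q(T)}{54\,d^2}\quad\text{if }N>d .
\]
\end{proposition}
\begin{proof}
Let $N_0=\min\{N,d\}$, $R=T^{1/N_0}$ and $T_i=R^{i-1}$. Apply Proposition~\ref{p:real} with $\epsilon=1$ and
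\[
\chi(z)=z^{d-N_0}\prod_{i=1}^{N_0}\big(z-\exp(-1/T_i)\big),\qquad\nu_j=\sum_{i=1}^{N_0}\frac{\exp(-j/T_i)}{T_i}.
\]
Since $\sum_j\nu_j\le2N_0$, we have $m^*\le3d$.

The numbers $\omega_j$ in (\ref{eq:low}) take at most $N$ values. Replace each $\omega_j$ by the least of these values that is at least $\nu_j$. This preserves the inequalities in (\ref{eq:low}). As $\nu_j$ decreases, $\omega(t)=\omega_{\lfloor t\rfloor}$ is now a nonincreasing step function with at most $N-1$ jumps. Put $M=\int_0^T\omega\ge\nu_0\ge1$. Taking $k=T-1$ in (\ref{eq:low}) gives $m(\Omega)\ge M/3$.

One of the $N_0$ disjoint intervals $(T_i,RT_i)\subset(0,T)$ contains $r\le\lfloor(N-1)/N_0\rfloor=q$ jumps. Write its endpoints and these jumps as $t_lT_i$, with $1=t_0<t_1<\dots<t_{r+1}=R$. On $[t_lT_i,t_{l+1}T_i)$, the function $\omega$ is constant and at least $\exp(-t_l)/T_i$. By monotonicity, the same lower bound holds on $[0,t_{l+1}T_i)$. Integration gives
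\[
t_{l+1}\le M\exp(t_l),\qquad l=0,\dots,r .
\]
In particular $t_1\le3M$, and
\[
\ell_1(t_{l+1}+3M)\le1+\ln\big(4M\exp(t_l)\big)\le t_l+3M .
\]
Applying this for $l=r,\dots,1$ yields
\[
\ell_q(R)\le\ell_r(R+3M)\le t_1+3M\le6M .
\]
The loss is therefore at least $\ell_q(R)/(54d)$. This is the claim for $N\le d$, where $q=0$. For $N>d$ we use $\ell_q(T)\le d\,\ell_q(R)$, which follows by induction from $\ell_1(R^d)\le d\,\ell_1(R)$ and $\ell_1(dx)\le d\,\ell_1(x)$.
\end{proof}

Let $N^*(d,T,\Lambda)$ be the least $N$ such that every $(d,T)$-system has a bounding sequence with at most $N$ distinct members and loss at most $\Lambda$. Its growth in $T$ can now be determined.

\begin{proposition}\label{p:star}
Fix $d\ge2$ and $\Lambda>1$, and let $T\to\infty$. Then $N^*=\Theta(\log^*T)$. There is an absolute constant $c_0$ such that, if $\Lambda\ge d^{c_0}$, then
\[
N^*=d\log^*T+O(1).
\]
The constants implied by $\Theta$ and $O$ depend on $d$ and $\Lambda$.
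\end{proposition}
\begin{proof}
For large $T$, Proposition~\ref{p:fewlow} gives $N^*>d$ and $\ell_q(T)\le54d^2\Lambda$, where $q=\lfloor(N^*-1)/d\rfloor$. Thus $\log^*T\le q+O(1)$ and $N^*\ge d\log^*T-O(1)$. Conversely, Proposition~\ref{p:few} gives a bounding sequence $\Omega'$ with at most $d\log^*T+1$ members and loss at most $d^{c_0}$. This proves the second claim.

For the first claim, let $\eta=\min\{1,(\Lambda-1)/(2d^{c_0})\}$. Each member $Z$ of $\Omega'$ has nonempty interior. By the usual volume argument, $Z\subseteq V_Z\oplus\eta Z$ for a set $V_Z$ of at most $(3/\eta)^d$ points. With $Z=\Omega'_n$, define
\[
V_n=V_Z\cap(\cR_n\oplus\eta Z),\qquad\Omega_n={\rm conv}\big(V_n\cup(-V_n)\big)\oplus\eta Z .
\]
Then $\cR_n\subseteq\Omega_n\subseteq\cR_n\oplus2\eta\,\Omega'_n$, so the loss is at most $\Lambda$. Each member of $\Omega'$ gives rise to at most $2^{(3/\eta)^d}$ members of $\Omega$.
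\end{proof}

\subsection{The number of safe sets}

Safe sets cannot be compressed in this way. A safe set that is used twice must tolerate the intervening errors forever.

\begin{proposition}\label{p:safelow}
Let $d,T\ge2$ and $N\ge1$. There is a $(d,T)$-system on which every stepwise invariant sequence with at most $N$ distinct members has loss at least $\max\{1,T/(6N)\}$.
\end{proposition}
\begin{proof}
Apply Proposition~\ref{p:real} with $\chi(z)=z^{d-1}(z-\exp(-1/N))$ and $\nu_j=\exp(-j/N)$. Since $\sum_j\nu_j<N+1$, a small $\epsilon$ gives $m^*\le2N$.

Let the sequence have scale $\gamma$. There are $0\le a<b\le N$ with $\cS_a=\cS_b$. For $a\le j<b$ we have $\nu_j>1/3$, so there is $\xi_j\in\gamma\cR_j$ with $C_\ext\xi_j=\gamma/3$. Start (\ref{eq:model}) at a point of $\cS_a$, hold $v$ constant, and apply the errors $\xi_a,\dots,\xi_{b-1}$ periodically. By (\ref{eq:inv}), $|C_\ext y_\cl|\le1$ at all times. The same is true when all errors change sign.

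After $k$ steps, the two values of $C_\ext y_\cl$ differ by $(2\gamma/3)\sum_{s\le k}\theta^s$, which tends to $2\gamma T/3$. Hence $\gamma\le3/T$ and $1/(\gamma m^*)\ge T/(6N)$. Every loss is also at least one.
\end{proof}

\begin{remark}
Proposition~\ref{p:safelow} relies on the invariance in (\ref{eq:inv}). A governor that starts in $O_{\infty,0}$ and holds its command whenever its optimization problem is infeasible remains safe with arbitrary subsets of the sets $O_{\infty,n}$. The bound does not apply to such a governor.
\end{remark}

\section{Conclusion}

For symmetric sets and given gains, we determined how far the governor of \cite{source} can be improved or simplified through its error bounding sequence. Giving up nestedness gains at most the observer order, and this constant is exact. For a fixed shape, a limited number of error sets, and a limited number of stepwise invariant safe sets, the upper and lower bounds match up to factors polynomial in that order. These factors were not optimized, so the bounds describe growth rates and are not meant as numerical design rules. The benchmark throughout was the prediction model of \cite{source} with exact error sets. Further gains from the correlation between errors at different times \cite{KF,LP}, or from retuning the observer, lie outside this comparison.

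\begin{thebibliography}{99}

\bibitem{source}
M.~Castroviejo-Fernandez, H.~Li, A.~Cotorruelo, E.~Garone, and I.~Kolmanovsky.
\newblock Less conservative robust reference governors and their applications.
\newblock arXiv:2401.02054, 2024.

\bibitem{survey}
E.~Garone, S.~Di~Cairano, and I.~Kolmanovsky.
\newblock Reference and command governors for systems with constraints: A survey on theory and applications.
\newblock {\em Automatica}, 75:306--328, 2017.

\bibitem{John}
F.~John.
\newblock Extremum problems with inequalities as subsidiary conditions.
\newblock In {\em Studies and Essays Presented to R.~Courant on his 60th Birthday}, pages 187--204. Interscience, 1948.

\bibitem{KF}
M.~K\"ogel and R.~Findeisen.
\newblock Robust output feedback MPC for uncertain linear systems with reduced conservatism.
\newblock {\em IFAC-PapersOnLine}, 50(1):10685--10690, 2017.

\bibitem{Kohler}
J.~K\"ohler, M.~A. M\"uller, and F.~Allg\"ower.
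\newblock Robust output feedback model predictive control using online estimation bounds.
\newblock arXiv:2105.03427, 2021.

\bibitem{KG}
I.~Kolmanovsky and E.~G. Gilbert.
\newblock Theory and computation of disturbance invariant sets for discrete-time linear systems.
\newblock {\em Mathematical Problems in Engineering}, 4(4):317--367, 1998.

\bibitem{LG}
C.~Le~Guernic and A.~Girard.
\newblock Reachability analysis of linear systems using support functions.
\newblock {\em Nonlinear Analysis: Hybrid Systems}, 4(2):250--262, 2010.

\bibitem{LP}
J.~Lorenzetti and M.~Pavone.
\newblock A simple and efficient tube-based robust output feedback model predictive control scheme.
\newblock arXiv:1911.07360, 2019.

\bibitem{Mayne06}
D.~Q. Mayne, S.~V. Rakovi\'c, R.~Findeisen, and F.~Allg\"ower.
\newblock Robust output feedback model predictive control of constrained linear systems.
\newblock {\em Automatica}, 42(7):1217--1222, 2006.

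\bibitem{Mayne09}
D.~Q. Mayne, S.~V. Rakovi\'c, R.~Findeisen, and F.~Allg\"ower.
\newblock Robust output feedback model predictive control of constrained linear systems: Time varying case.
\newblock {\em Automatica}, 45(9):2082--2087, 2009.

\bibitem{Nikolski}
N.~K. Nikolski.
\newblock Condition numbers of large matrices, and analytic capacities.
\newblock {\em St. Petersburg Mathematical Journal}, 17(4):641--682, 2006.

\bibitem{OK}
H.~R. Ossareh and I.~Kolmanovsky.
\newblock On complexity bounds for the maximal admissible set of linear time-invariant systems.
\newblock arXiv:2302.02246, 2023.

\bibitem{homothetic}
S.~V. Rakovi\'c, B.~Kouvaritakis, R.~Findeisen, and M.~Cannon.
\newblock Homothetic tube model predictive control.
\newblock {\em Automatica}, 48(8):1631--1638, 2012.

\bibitem{Schaffer}
J.~J. Sch\"affer.
\newblock Norms and determinants of linear mappings.
\newblock {\em Mathematische Zeitschrift}, 118:331--339, 1970.

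\bibitem{Turan}
P.~Tur\'an.
\newblock {\em On a New Method of Analysis and Its Applications}.
\newblock Wiley, 1984.

\end{thebibliography}

\end{document}
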